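# Uniform Learning for Parametric Prophet Inequalities: A Sharp Constant and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal stopping of $n$ i.i.d. rewards with distribution function $1-\exp(-\theta\phi(x))$, where $\phi$ is known and $\theta$ is not. Kim, Grebennikova and Perchet showed that, for a fixed $\theta$ and a fixed regular $\phi$, an online learner asymptotically matches a gambler who knows $\theta$. We show that this fails uniformly over the family. The largest fraction of the informed gambler's value that can be guaranteed converges to an explicit constant $\alpha^*\approx0.7779$. No finite number of offline samples improves this constant, and a dynamic program with a calibrated bonus for waiting attains it without any. For rewards in $[1,H]$, the minimax relative loss is $\Theta(\min\{1,(\log^2(nH)/n)^{2/3}\})$, so uniform learning is possible exactly when $\log H=o(\sqrt n)$. The constant $\alpha^*$ is also the tight asymptotic ratio for learning the optimal stopping rule of an arbitrary continuous distribution from samples.

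## 1 Introduction

In the i.i.d. prophet problem, a gambler inspects $n$ independent rewards from one distribution and keeps one of them, deciding on each as it arrives. When the distribution is known, dynamic programming (DP) gives the optimal rule. It earns at least $\kappa\approx0.745$ times the expected maximum [3, 8]. When nothing is known, the best guarantee is $1/e$ [2], and $O_\varepsilon(n)$ offline samples restore $\kappa-\varepsilon$ [15].

Kim, Grebennikova and Perchet [12] study an intermediate model. The survival function is $\exp(-\theta\phi(x))$, and only the scalar $\theta$ is unknown. Under a regularity condition at the upper endpoint, their policy estimates $\theta$ online and asymptotically loses nothing against the DP that knows $\theta$.

Their theorems fix $\phi$ and $\theta$ before the horizon grows. One might expect this order of limits to be immaterial. The variable $\phi(X)$ is exponential with rate $\theta$, so the relative estimation error has the same law for every $\phi$ and every $\theta$. This leads to our question:

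*What fraction of the informed gambler's value can a learner guarantee uniformly over the exponential-type family?*

The fraction is strictly less than one. A relative error of $n^{-1/2}$ in $\theta$ changes a probability $e^{-D}$ by a factor $e^{D/\sqrt n}$. If $D\gg\sqrt n$, the learner cannot tell whether a prize of this rarity is negligible or carries almost all the value. It must stay in the game for a long time and still collect the ordinary rewards. We solve this trade-off exactly.

- **A sharp constant.** The optimal uniform fraction converges to $\alpha^*\approx0.7779$. The impossibility result needs only two candidate parameters and allows any finite number of offline samples. The same limit occurs for a single bounded model that satisfies the regularity condition of [12].

- **An optimal policy.** A DP that receives a fictitious bonus for each period of waiting attains $\alpha^*$, using only online observations and assuming only a finite mean. With $O_\varepsilon(n)$ samples, it attains $\alpha^*-\varepsilon$ for every continuous distribution when $n$ is large.

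- **The minimax rate.** For rewards in $[1,H]$ we determine the minimax relative loss up to absolute constants, simultaneously in $n$ and $H$. The corresponding policy also improves the Pareto rate of [12] from $\widetilde O(n^{-1/2})$ to $\widetilde O(n^{-2/3})$.

## 2 Related Work

**Learning to stop in structured models.** The model and the estimator come from [12]. Martinsek [13] studied exponential rewards with an unknown mean and a sampling cost. Goldenshluger and Zeevi [7] analyzed rank-based rules in extreme-value domains. Paindaveine [14] obtained an exact minimax result for the last-success problem with unknown odds, where the loss vanishes at rate $n^{-1/2}$.

**Samples and the online benchmark.** The guarantee $\kappa-\varepsilon$ of Rubinstein, Wang and Weinberg [15] also holds against the optimal online rule. Cristi and Ziliotto [4] observed that, for non-identical rewards, a rare prize prevents approximating that rule from samples. AmaniHamedani et al. [1, Section 2.1] report that, with sample access alone, no polynomial-time algorithm guarantees more than $6/7\approx0.857$ of the optimal online value. These are the closest earlier constants we know. For long i.i.d. sequences, we replace both by $\alpha^*$. Finite mixtures [1, 6] and misspecified priors [11] have also been studied against the prophet benchmark.

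**Techniques we borrow.** Rare prizes appear in the extremal examples of Hill and Kertz [8]. Their representation as a running reward is used systematically by Singhal [16]. From [15] we take the idea of estimating tail probabilities multiplicatively and then accepting slightly too rarely. The differential equation in Section 4.2 is the classical one for Poisson arrivals [5, 9]. The proof of Theorem 6 uses a single-crossing argument in the style of Karlin and Novikoff [10], and the impossibility proofs use Le Cam's two-point method.

## 3 Problem Statement

**Definition 1 (Exponential-type family [12]).** Let $0\le x_0<x_F\le\infty$, and let $\phi:[x_0,x_F)\to[0,\infty)$ be an increasing bijection with inverse $\psi$. Under the parameter $\theta>0$, the rewards are $X_t=\psi(Y_t)$, where the $Y_t$ are i.i.d. exponential with rate $\theta$.

We set $\phi=0$ below $x_0$, so that $\mathbb P_\theta(X>x)=e^{-\theta\phi(x)}$ for $0\le x<x_F$. We consider only parameters with $\mathbb E_\theta X<\infty$.

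**Uniform learning objective.** A policy is a possibly randomized stopping time that may depend on $n$ and $\phi$, but not on $\theta$. Since rewards are nonnegative, we assume $\tau\le n$. Let $V_n(\theta)$ be the optimal expected reward when $\theta$ is known. Define the approximation ratio and its minimax values by
$$
\mathrm{AR}_n(\tau;\theta)=\frac{\mathbb E_\theta X_\tau}{V_n(\theta)},\qquad
\mathcal A_n(\phi)=\sup_\tau\inf_\theta \mathrm{AR}_n(\tau;\theta),\qquad
\alpha_n(H)=\inf_{\phi:\ 1\le x_0<x_F\le H}\mathcal A_n(\phi).
$$
Thus $\mathrm{AR}_n$ is the learner's competitive ratio divided by the full-information competitive ratio.

## 4 Preliminary Results

### 4.1 Estimation and Testing

From $j$ observations we form $\widehat\theta_j=j/\sum_{i\le j}\phi(X_i)$. The ratio $\theta/\widehat\theta_j$ is an average of $j$ standard exponentials.

**Lemma 2.** *For $0\le\varepsilon\le1$, we have $\mathbb P_\theta(|\theta/\widehat\theta_j-1|\ge\varepsilon)\le2e^{-j\varepsilon^2/4}$. For $h>0$, the total variation distance between $j$ observations under the parameters $1$ and $1+h$ is at most $h\sqrt j/2$.*

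The first claim is the Chernoff bound in [12, Lemma 1]. The second is Pinsker's inequality, since the relative entropy is $j(h-\log(1+h))\le jh^2/2$.

### 4.2 Discrete and Continuous Values

Let $X\ge0$ have distribution function $F$ and a finite positive mean. Write $\bar F=1-F$, $r(x)=\mathbb E(X-x)^+$ and $T(x)=x+r(x)$. The function $r$ is convex and nonincreasing, and $T$ is nondecreasing. The optimal values $V_k=V_k(X)$ satisfy $V_0=0$ and $V_{k+1}=T(V_k)$. For $N\le n$ and $b\ge0$,
$$
V_N\ge \frac Nn V_n,\qquad V_N(X)\le V_N(X\wedge b)+Nr(b). \tag{1}
$$
The first bound holds because the increments $r(V_k)$ are nonincreasing. The second follows from $X_\tau\le X_\tau\wedge b+\sum_t(X_t-b)^+$.

The *continuous value* of $X$ is the solution of $u'=r(u)$ with $u(0)=0$. Put $\zeta_N=(1+2\log N)/N$. The following lemma is proved in Appendix A.1.

**Lemma 3.**

*(a) The function $u$ is strictly increasing and concave, and $u(s+1)\le T(u(s))$.*

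*(b) For every $N\ge1$, we have $(1-\zeta_N)V_N\le u(N)\le V_N$.*

*(c) If a second reward satisfies $e^{-\sigma}r\le\widehat r\le e^\sigma r$, its continuous value satisfies $u(e^{-\sigma}s)\le\widehat u(s)\le u(e^\sigma s)$.*

Part (b) is a distribution-free counterpart of an estimate proved in [12] under endpoint regularity.

### 4.3 Baseline Policies

The sample-based baseline in [12] guarantees a ratio arbitrarily close to $\kappa$, and its analysis does not depend on $\phi$ or $\theta$.

The main policy of [12], `CDP-OL`, rejects $m<n$ rewards. It then runs the DP for $\theta^{(\mathrm U)}=(1+\varepsilon_m)\widehat\theta_m$, where $\varepsilon_m=\sqrt{4\log(2/\delta)/m}$. Its uniform guarantee is close to zero, as Appendix A.2 shows.

**Proposition 4.** *If $\varepsilon_m<1$, then `CDP-OL` satisfies $\inf_{\phi,\theta}\mathrm{AR}_n(\tau;\theta)\le\delta+(m+1)/n$.*

## 5 Optimal Uniform Ratio

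Define
$$
f(\alpha,q)=\alpha q+\log(1-\alpha q)-(1-\alpha)\log(1-q),
$$
$$
\alpha^*=\max\{\alpha\in[0,1]: f(\alpha,q)\ge0\text{ for all }q\in(0,1)\}.
$$
Appendix A.3 evaluates this constant.

**Lemma 5.** *We have $\alpha^*=1-y+y^2$, where $y$ is the unique root in $(1/2,1)$ of*
$$
y+\log(1-y)=y(1-y)\log\frac{(1-y)^2}{1-y+y^2}.
$$
*In particular, $0.77788<\alpha^*<0.77793$.*

Suppose that a gambler earns $J$ for each period in the game. Pursuing the rewards alone yields $V_N$, and waiting alone yields $NJ$. The next inequality says how much of the sum one rule can obtain. Its proof is in Appendix A.4.

**Theorem 6 (Waiting inequality).** *For all i.i.d. nonnegative rewards with finite positive mean, all $N\ge1$ and all $J\ge0$,*
$$
\sup_{\tau\le N}\mathbb E[X_\tau+J\tau]\ \ge\ \alpha^*\bigl(u(N)+NJ\bigr).
$$

The proof shows that a two-point reward is extremal in continuous time. Adding a rare prize to that reward gives the following limit on learning, proved in Appendix A.5.

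**Theorem 7 (Impossibility).** *For every $\alpha>\alpha^*$ there is a constant $K$ with the following property. For all $n\ge K$ and $m\ge0$, there are a model $\phi$ with $1\le x_0<x_F\le e^{K\sqrt{n+m}}$ and parameters $\theta_0,\theta_1$ such that every policy, even with $m$ independent offline samples, satisfies*
$$
\min_{i\in\{0,1\}}\mathrm{AR}_n(\tau;\theta_i)<\alpha .
$$

## 6 Dynamic-Programming Policies for Uniform Learning

### 6.1 Unrestricted rewards

Our first policy estimates the survival function only up to a cap $b$. It protects the unknown value above $b$ by making its expected duration about $\alpha^*N$.

**Algorithm 1 (`Bonus-DP`).** The inputs are a horizon $N$, an accuracy $\varepsilon\in(0,1)$, a cap $b$, and a continuous nonincreasing $G:[0,b]\to(0,1]$ with $G(0)=1$ and $G(b)\le\varepsilon/N$.

1. Put $\widehat r(x)=\int_{x\wedge b}^bG(y)\,dy$. For a bonus $J\ge0$, define
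$$
w_0=0,\quad w_{k+1}=w_k+\widehat r(w_k)+J,\quad c_t=w_{N-t}\wedge b,\quad S_t=\prod_{s<t}(1-G(c_s)).
$$
2. Choose the least $J\ge0$ such that $\sum_{t=1}^NS_t\ge(1-\varepsilon)\alpha^*N$.
3. At step $t<N$, if the reward exceeds $c_t$, accept it with probability $e^{-\varepsilon}$. At step $N$, accept.

The sum in Step 2 is continuous in $J$ and is at least $(1-\varepsilon)N$ when $J=b$. Hence the required $J$ exists.

**Lemma 8.** *Suppose the true reward has finite mean and $e^{-\varepsilon}G\le\bar F\le e^\varepsilon G$ on $[0,b]$. Then Algorithm 1 earns at least $(\alpha^*-4\varepsilon-\zeta_N)V_N$.*

For online learning with large $n$, take $\varepsilon=2n^{-1/3}\log n$ and reject the first $m=\lceil\varepsilon n\rceil$ rewards. Then run Algorithm 1 with
$$
N=n-m,\qquad G=e^{-\widehat\theta_m\phi},\qquad b=\psi\bigl(\log(n/\varepsilon)/\widehat\theta_m\bigr).
$$

**Theorem 9 (Optimal uniform guarantee).** *There is an absolute constant $C$ such that this policy satisfies, for every $\phi$ and $\theta$,*
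$$
\mathrm{AR}_n(\tau;\theta)\ge\alpha^*-Cn^{-1/3}\log n .
$$
*Consequently, $\lim_{n\to\infty}\inf_\phi\mathcal A_n(\phi)=\alpha^*$.*

Both results are proved in Appendix A.6.

### 6.2 Rewards of bounded range

When very rare rewards cannot carry much value, the learner can approach the informed gambler. Our second policy re-estimates $\theta$ at every step.

**Algorithm 2 (`Capped-Resolve`).** The input is a depth $L\ge\log n$, where $n\ge3$. Put $m=\lceil144L^2\rceil$ and $N=n-2m$. If $4m>n$, stop at once. Otherwise proceed as follows.

1. Reject the first $2m$ rewards. Set $b=\psi(2L/\widehat\theta_m)$ and draw $\xi$ uniformly from $(0,1)$.
2. For $t=1,\dots,N-1$, let $\eta_t$ be the estimator computed from $X_{m+1},\dots,X_{2m+t-1}$. Let $\widehat u_t$ be the continuous value of $X\wedge b$ under $\eta_t$. Accept $X_{2m+t}$ if it exceeds $\widehat u_t(N-t-\xi)$.
3. If nothing has been accepted, accept $X_n$.

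**Theorem 10.** *There is an absolute constant $C$ such that Algorithm 2 satisfies, for every $\phi$ and $\theta$,*
$$
\mathbb E_\theta X_\tau\ \ge\ \Bigl(1-C(L^2/n)^{2/3}\Bigr)\,V_n\bigl(X\wedge\psi(L/\theta)\bigr).
$$

The proof is in Appendix A.7. The cap $\psi(L/\theta)$ is exceeded with probability $e^{-L}$. Appendix A.8 shows that the resulting rate is optimal, including its logarithmic factor.

**Theorem 11 (Minimax rate).** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$ and $H\ge2$,*
$$
c\,\Delta\le1-\alpha_n(H)\le C\,\Delta,\qquad
\Delta=\min\Bigl\{1,\Bigl(\frac{\log^2(nH)}n\Bigr)^{2/3}\Bigr\}.
$$
*Hence $\alpha_n(H_n)\to1$ if and only if $\log H_n=o(\sqrt n)$. If $\log H_n/\sqrt n\to\infty$, then $\alpha_n(H_n)\to\alpha^*$.*

## 7 Applications: Regular Models, Heavy Tails, and Samples

The proofs for this section are in Appendix A.9.

### 7.1 A Single Regular Model

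The hard model need not change with the horizon.

**Corollary 12.** *There is a model with $x_0=0$, $x_F<\infty$ and $x_F-\psi(y)=e^{-y}$ for all $y\ge1$, such that $\mathcal A_n(\phi)\to\alpha^*$.*

This model satisfies the endpoint condition of [12]. Its ratio can be made to tend to $1$ at every fixed parameter, while its minimax ratio tends to $\alpha^*$.

### 7.2 Heavy Tails without Regularity

**Corollary 13.** *Fix $\phi$, $\theta$ and $p>1$ with $\mathbb E_\theta X^p<\infty$. Algorithm 2 with $L=\frac{2p}{p-1}\log n$ satisfies*
$$
\mathrm{AR}_n(\tau;\theta)\ge1-O(n^{-2/3}\log^{4/3}n).
$$
*If $p$ is unknown, the choice $L=\log^2n$ gives an error of $O(n^{-2/3}\log^{8/3}n)$.*

For Pareto rewards, the full-information competitive ratio is within $O(\log n/n)$ of its limit [12]. Algorithm 2 therefore approaches that limit at the rate above. The guarantee in [12] has an error of order $n^{-1/2}\log n$ and an additional factor $1-\delta$.

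### 7.3 Arbitrary Distributions from Samples

**Theorem 14.** *Let $0<\varepsilon\le1/2$. There is a policy using $O(n\varepsilon^{-3}\log(1/\varepsilon))$ offline samples that earns at least $(\alpha^*-5\varepsilon-\zeta_n)V_n$ for every continuous distribution on $[0,\infty)$ with finite mean. For every $\alpha>\alpha^*$ and all large $n$, no policy with a finite sample budget guarantees $\alpha V_n$ on this class.*

## 8 Conclusion

In the worst case, one unknown scalar costs about $22.2\%$ of the optimal stopping value. This equals the cost of knowing an arbitrary continuous distribution only through samples. For rewards in $[1,H]$, the cost vanishes exactly when $\log H=o(\sqrt n)$.

**Limitations.** The constant $\alpha^*$ is asymptotic, and we do not determine the optimal ratio at a fixed horizon. When $\log H$ is of order $\sqrt n$, we determine the loss only up to constant factors. Theorem 11 is a worst-case statement, and particular smooth models may admit faster rates.

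## A Appendix

### A.1 Proof of Lemma 3

Since $r$ is Lipschitz, $u$ exists, is unique, and does not reach a zero of $r$ in finite time. It is therefore the inverse of $\Psi(x)=\int_0^xdy/r(y)$ on $\{r>0\}$. Its derivative $r(u)$ is positive and nonincreasing, which gives (a). Part (c) follows from $e^{-\sigma}\Psi\le\widehat\Psi\le e^\sigma\Psi$. The upper bound in (b) follows from (a) by induction.

For the lower bound, let $a=(1-1/N)V_N$. By (1), $V_N\le a+Nr(a)$, so $r(a)\ge V_N/N^2\ge r(0)/N^2$. Hence
$$
\int_0^a\frac{\bar F}{r}=\log\frac{r(0)}{r(a)}\le2\log N .
$$
The points $V_k$ cut $[0,a]$ into at most $N$ intervals $[x,y]$, each with $y\le T(x)$. Since $T'=F$ almost everywhere, each such interval satisfies
$$
\int_x^y\frac Fr\le\frac{T(y)-T(x)}{r(y)}\le\frac{T(y)-y}{r(y)}=1 .
$$
Adding these bounds gives $\Psi(a)\le N+2\log N$. By concavity,
$$
u(N)\ge\frac{Na}{N+2\log N}\ge(1-\zeta_N)V_N.\qquad\square
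$$

### A.2 Proof of Proposition 4

Take $\theta=1$ and
$$
\psi(y)=1-e^{-cy}+Ke^D\min\{(y-D)^+,1\}.
$$
The law of $\theta^{(\mathrm U)}$ is continuous and does not depend on $c,K,D$. By Lemma 2, $\mathbb P(\theta^{(\mathrm U)}>1)\ge1-\delta$.

Condition on $\theta^{(\mathrm U)}=\eta>1$. Under $\eta$, the mean of the last term of $\psi(Y)$ tends to zero as $D\to\infty$. The thresholds therefore converge to those for $K=0$. With $\beta=\eta/c$, these are $1-a_k$, where $a_0=1$ and
$$
a_{k+1}=a_k-\frac{a_k^{1+\beta}}{1+\beta}\ge\frac{\beta}{1+\beta}\,a_k .
$$
The true probability of exceeding $1-a_k$ is at least $a_k^{1/c}\ge(\beta/(1+\beta))^{n/c}$, which tends to $1$ as $c\to\infty$. Thus $\limsup_c\limsup_D\mathbb E\tau\le m+1+\delta n$.

Under the true parameter, the last term of $\psi(Y)$ has mean $\mu=K(1-1/e)$. Hence $\mathbb EX_\tau\le1+\mu\,\mathbb E\tau$. Waiting for $Y_t>D$ shows that $\liminf_DV_n\ge\mu n$. Let $D$, then $c$, then $K$ tend to infinity. $\square$

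### A.3 Proof of Lemma 5

With $x=\alpha q$,
$$
\partial_\alpha f=-\frac{qx}{1-x}+\log(1-q)<0,\qquad
\partial_qf=\frac{x^2-x+1-\alpha}{(1-x)(1-q)} .
$$
Let $\alpha=1-y+y^2$ with $1/2<y<1$. Then $y<\alpha$, and the last numerator equals $(x-y)(x-1+y)$. So $f(\alpha,\cdot)$ starts at zero, increases, decreases until $q=y/\alpha$, and then increases. It is nonnegative exactly when
$$
f(\alpha,y/\alpha)=y+\log(1-y)-y(1-y)\log\frac{(1-y)^2}{1-y+y^2}\ \ge\ 0 .
$$
This expression has derivative $(2y-1)\partial_\alpha f<0$ in $y$. It is about $7\cdot10^{-5}$ at $y=0.667$ and about $-5\cdot10^{-5}$ at $y=0.6671$. The corresponding values of $\alpha$ are $0.777889$ and $0.777922\ldots$ $\square$

### A.4 Proof of Theorem 6

The case $J=0$ follows from Lemma 3(b), so let $J>0$.

**Step 1: Passing to continuous time.** The supremum equals $w_N$, where $w_0=0$ and $w_{k+1}=T(w_k)+J$. Let $z'=r(z)+J$ with $z(0)=0$. Concavity gives $z(k+1)\le T(z(k))+J$, so $w_N\ge z(N)$ by induction.

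Rescale time by replacing $(r,J)$ with $(Nr,NJ)$. It remains to show that $W\ge\alpha^*(V+J)$, where $V=u(1)$ and $W=z(1)\ge V$ satisfy
$$
\int_0^V\frac{dx}{r(x)}=1=\int_0^W\frac{dx}{r(x)+J}.
$$

**Step 2: Replacing $r$ by a line.** Consider the lines $\ell(x)=r(V)+\lambda(V-x)$. Let $\lambda_0\ge0$ correspond to a supporting line of $r$ at $V$, and let $\lambda_1\ge\lambda_0$ correspond to the chord over $[0,V]$. The integral $\int_0^V1/\ell$ is at least $1$ at $\lambda_0$ and at most $1$ at $\lambda_1$. Choose $\lambda\in[\lambda_0,\lambda_1]$ so that it equals $1$.

Since $\lambda\ge\lambda_0$, we have $\ell^+\le r$ on $[V,\infty)$. The function $r-\ell$ is convex and vanishes at $V$, so $\{x\in[0,V]:r(x)\le\ell(x)\}$ is an interval $[c,V]$. Put $\rho=\ell(c)$. Then $r\ge\ell\ge\rho$ on $[0,c)$, and $r\le\ell\le\rho$ on $[c,V]$. On both intervals,
$$
\frac1{\ell+J}-\frac1{r+J}
=\frac r{r+J}\cdot\frac\ell{\ell+J}\Bigl(\frac1\ell-\frac1r\Bigr)
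\ge\Bigl(\frac\rho{\rho+J}\Bigr)^2\Bigl(\frac1\ell-\frac1r\Bigr).
$$
The right side integrates to zero over $[0,V]$. Together with $\ell^+\le r$ beyond $V$, this gives $\int_0^Wdx/(\ell^++J)\ge1$. Therefore $W\ge\widetilde z(1)$, where $\widetilde z'=\ell^+(\widetilde z)+J$ and $\widetilde z(0)=0$.

**Step 3: The linear case.** If $\lambda=0$, then $\widetilde z(1)=V+J$. Otherwise rescale the rewards and $J$ so that $\ell(x)=\lambda(1-x)$. Then $V=q:=1-e^{-\lambda}$.

For $\alpha\in(0,1)$, define $s\in(0,1)$ by $1-e^{-\lambda s}=\alpha q$. We have $\widetilde z'\ge\lambda(1-\widetilde z)+J$ on $[0,s]$ and $\widetilde z'\ge J$ on $[s,1]$. Integrating,
$$
\widetilde z(1)\ \ge\ \Bigl(1+\frac J\lambda\Bigr)\alpha q+J(1-s)\ =\ \alpha(q+J)+\frac J\lambda f(\alpha,q). \tag{2}
$$
Taking $\alpha=\alpha^*$ proves the theorem. $\square$

Equality holds in (2) when $(1+J/\lambda)\alpha q=1$, because $\widetilde z$ then reaches $1$ exactly at time $s$.

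### A.5 Proof of Theorem 7

**Step 1: Step functions suffice.** A policy is the same thing as a stopping rule based on the variables $Y_t$. Let $g$ be a nonconstant, nondecreasing step function with finitely many jumps, all at positive points. Replace the jumps by steep linear pieces. Then mix in a small multiple of a continuous strictly increasing function with the same endpoints.

This produces an admissible $\psi$ for which $n\,\mathbb E_\theta|\psi(Y)-g(Y)|$ is arbitrarily small at two given parameters. That quantity bounds the change in the expected reward of every rule. Since $\alpha>\alpha^*$ is arbitrary, we may work with rules that observe $Y_t$ and receive $g(Y_\tau)$.

**Step 2: The instance.** We may assume $\alpha<1$. Choose $q$ with $f(\alpha,q)<0$. Put $\lambda=-\log(1-q)$ and define $J>0$ by $(1+J/\lambda)\alpha q=1$. For a constant $A\ge2$ to be chosen, set
$$
h=\frac1{A\sqrt{n+m}},\qquad y_1=\log\frac n\lambda,\qquad D=\frac{2\log A}h,\qquad B=\frac{A^2e^D}n .
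$$
Let $g$ equal $1$ on $[0,y_1)$, $A$ on $[y_1,D)$, and $B$ on $[D,\infty)$. Take $\theta_0=1$ and $\theta_1=1+h$. For large $n$ we have $0<y_1<D$ and $A<B\le e^{K\sqrt{n+m}}$, with $K$ depending only on $A$. All $o(1)$ terms below are uniform in $m$.

Suppose that a rule has ratio at least $\alpha$ at both parameters.

**Step 3: The rule must wait.** Under $\theta_0$, waiting for $B$ earns $B(1-(1-e^{-D})^n)=A^2(1-o(1))$. Also,
$$
\mathbb E_0\,g(Y_\tau)\le A+B\sum_t\mathbb P_0(\tau\ge t,\ Y_t\ge D)=A+A^2\,\mathbb E_0\tau/n .
$$
Therefore
$$
\mathbb E_0\tau/n\ge\alpha-1/A-o(1). \tag{3}
$$

**Step 4: The rule must collect the middle reward.** Since $hy_1\to0$, waiting for $Y_t\ge y_1$ earns at least $A(q-o(1))$ under $\theta_1$. Since $nBe^{-(1+h)D}=1$, we also have
$$
\mathbb E_1\,g(Y_\tau)\le2+A\,\mathbb P_1(Y_\tau\ge y_1).
$$
By Lemma 2, the two laws of all $n+m$ observations are within $1/(2A)$ in total variation. Hence
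$$
\mathbb P_0(Y_\tau\ge y_1)\ge\alpha q-3/A-o(1). \tag{4}
$$

**Step 5: The two requirements conflict.** Under $\theta_0$, the indicators $\mathbf 1\{Y_t\ge y_1\}$ are i.i.d. with mean $\lambda/n$ and are independent of the offline samples. Backward induction gives
$$
\mathbb P_0(Y_\tau\ge y_1)+J\,\mathbb E_0\tau/n\le w_n,\qquad w_0=0,\quad w_{k+1}=w_k+\frac{\lambda(1-w_k)^++J}n .
$$
This recursion is the Euler scheme for the Lipschitz equation defining $\widetilde z$. By the equality case of (2),
$$
w_n\to\alpha(q+J)+Jf(\alpha,q)/\lambda .
$$
If $(3+J)/A<J|f(\alpha,q)|/\lambda$, this contradicts (3) and (4) for large $n$. $\square$

The same argument applies if the lowest value of $g$ is $0$ instead of $1$.

### A.6 Proofs of Lemma 8 and Theorem 9

**Proof of Lemma 8.** Let $\widehat u$ be the continuous value of the reward whose survival function is $G$ on $[0,b)$ and zero afterwards. Put $\beta=(1-\varepsilon)\alpha^*$ and $R(c)=cG(c)+\widehat r(c)$. For every $t\le N$,
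$$
w_{N-t+1}\le R(c_t)+J+(1-G(c_t))\,w_{N-t}+\varepsilon w_N/N .
$$
Indeed, if $w_{N-t}\le b$, this is an equality without the last term. Otherwise $w_{N-t+1}=w_{N-t}+J$ and $G(c_t)\le\varepsilon/N$.

Multiply by $S_t\le1$, sum over $t$, and apply Theorem 6:
$$
\sum_tS_tR(c_t)+J\sum_tS_t\ \ge\ (1-\varepsilon)w_N\ \ge\ \beta\bigl(\widehat u(N)+NJ\bigr).
$$
By minimality of $J$, either $J=0$ or $\sum_tS_t=\beta N$. In both cases,
$$
\sum_tS_tR(c_t)\ge\beta\,\widehat u(N),\qquad\sum_tS_t\ge\beta N. \tag{5}
$$

Under the true law, the acceptance probability at step $t<N$ is $e^{-\varepsilon}\bar F(c_t)\le G(c_t)$. Each step $t$ is therefore reached with probability at least $S_t$. Once reached, it contributes at least
$$
e^{-\varepsilon}\Bigl(c_t\bar F(c_t)+\int_{c_t}^b\bar F+r(b)\Bigr)\ge e^{-2\varepsilon}\bigl(R(c_t)+r(b)\bigr).
$$
By (5), the expected reward is at least $e^{-2\varepsilon}\beta(\widehat u(N)+Nr(b))$. Lemma 3 gives $\widehat u(N)\ge e^{-\varepsilon}(1-\zeta_N)V_N(X\wedge b)$. We may assume $\zeta_N<1$. Then (1) bounds the expected reward below by
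$$
e^{-3\varepsilon}(1-\varepsilon)(1-\zeta_N)\,\alpha^*V_N\ge(\alpha^*-4\varepsilon-\zeta_N)V_N.\qquad\square
$$

**Proof of Theorem 9.** On $[0,b]$,
$$
|\log(\bar F/G)|\le|\theta/\widehat\theta_m-1|\log(n/\varepsilon).
$$
We have $\log(n/\varepsilon)\le\frac43\log n$ and $m\varepsilon^2\ge8\log^3n$. By Lemma 2, the hypothesis of Lemma 8 fails with probability at most $2/n$. The remaining rewards are independent of the estimate, so (1) gives
$$
\mathrm{AR}_n(\tau;\theta)\ge(1-2/n)(1-m/n)(\alpha^*-4\varepsilon-\zeta_N).
$$
This proves the bound. Theorem 7 supplies the matching upper limit. $\square$

### A.7 Proof of Theorem 10

If $4m>n$, the claim is trivial for large $C$. Assume $4m\le n$ and put $\rho=(L^2/N)^{1/3}\le1/2$.

**Step 1: The cap.** By Lemma 2, with probability at least $1-2e^{-m/16}\ge1-2n^{-9}$ we have $L\le\theta\phi(b)\le3L$. Condition on first $m$ observations for which this holds. All thresholds are below $b$, so capping the rewards at $b$ does not change any comparison with a threshold.

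In Steps 2–4, the symbols $X,\bar F,T,u,V_N$ refer to the capped reward under the true parameter. We number the last $N$ periods $1,\dots,N$.

**Step 2: The loss at one step.** Let $s_t=N-t-\xi$ and $c_t=\widehat u_t(s_t)$. For $1\le t<N$, define
$$
\ell_t=T(u(s_t))-\mathbb E_X\bigl[X\mathbf 1\{X>c_t\}+u(s_t)\mathbf 1\{X\le c_t\}\bigr],
$$
where $\mathbb E_X$ integrates over a fresh reward. This is the integral of $|X-u(s_t)|$ over the event $c_t\wedge u(s_t)<X\le c_t\vee u(s_t)$. In particular, $0\le\ell_t\le2V_N$.

Since $u(s_{t-1})\le T(u(s_t))$,
$$
\mathbb E[u(s_{t-1});\tau\ge t]\le\mathbb E[X_\tau;\tau=t]+\mathbb E[u(s_t);\tau>t]+\mathbb E\ell_t .
$$
Summing, and using $u(s_{N-1})\le\mathbb EX$ for the last period, gives
$$
\mathbb EX_\tau\ge u(N-1)-\sum_{t<N}\mathbb E\ell_t. \tag{6}
$$

Let $\omega(s)=u'(s)\bar F(u(s))$. This function is nonincreasing and right-continuous, and it equals $-u''$ almost everywhere. Define a measure by $\mu((a,a'])=\omega(a)-\omega(a')$. For every $S>0$,
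$$
\int_{(0,S]}y^2\,\mu(dy)\le2\int_0^Ss\,\omega(s)\,ds=2\bigl(u(S)-Su'(S)\bigr)\le2u(S). \tag{7}
$$
If $a\le s_t\le a'$ and $u(a)\le c_t\le u(a')$, concavity of $u$ gives
$$
\ell_t\le(a'-a)\,u'(a)\bigl(\bar F(u(a))-\bar F(u(a'))\bigr)\le(a'-a)\,\mu((a,a']). \tag{8}
$$

**Step 3: Estimation error as a change of time.** Let $e_t=|\theta/\eta_t-1|$. The event $e_t>1/2$ has probability at most $2n^{-9}$. On its complement, the fitted and true survival functions below $b$ are within a factor $e^{\sigma_t}$, where $\sigma_t=6Le_t$. Lemma 3(c) then gives
$$
u(s_te^{-\sigma_t})\le c_t\le u(s_te^{\sigma_t}).
$$

Put $\nu(s)=\min\{1,12L/\sqrt{N-s}\}$. The estimator $\eta_t$ uses at least $\max\{m,N-s_t\}\ge144L^2/\nu(s_t)^2$ observations. By Lemma 2, for every integer $i\ge1$,
$$
\mathbb P\bigl(\sigma_t\ge(i-1)\nu(s_t),\ e_t\le1/2\ \big|\ \xi\bigr)\le2e^{-(i-1)^2}.
$$
Apply (8) on each event $(i-1)\nu(s_t)\le\sigma_t<i\nu(s_t)$. Averaging over $\xi$ turns the sum over $t$ into an integral:
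$$
\sum_{t<N}\mathbb E\ell_t\le4n^{-8}V_N+\sum_{i\ge1}2e^{-(i-1)^2}I_i, \tag{9}
$$
where
$$
I_i=\int_0^N2s\sinh(i\nu(s))\ \mu\bigl((se^{-i\nu(s)},se^{i\nu(s)}]\bigr)\,ds .
$$

**Step 4: Summing the losses.** We exchange the two integrations in $I_i$. Fix $y>0$, and let $E_y$ be the set of $s\in(0,N)$ with $|\log(y/s)|\le i\nu(s)$. This set is empty if $y>e^iN$. Since $\nu\le1$, every $s\in E_y$ satisfies
$$
s\le e^iy,\qquad|s-y|\le e^iy\,\nu(s),\qquad2s\sinh(i\nu(s))\le e^{2i}y\,\nu(s).
$$
We split $E_y$ into two parts.

- The part where $\nu(s)\le12\rho$ has length at most $24e^iy\rho$. It contributes at most $288e^iy\rho^2$ to $\int_{E_y}\nu$.
- On the other part, $N-s<N\rho$. If this part is nonempty, then $N/2\le e^iy$. Its contribution is at most $24L\sqrt{N\rho}=24N\rho^2\le48e^iy\rho^2$.

By (7) and concavity,
$$
I_i\le336\,e^{3i}\rho^2\int_{(0,e^iN]}y^2\,\mu(dy)\le672\,e^{4i}\rho^2u(N).
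$$
The series in (9) is therefore $O(\rho^2V_N)$. By (6) and Lemma 3, $\mathbb EX_\tau\ge(1-O(\rho^2))V_N$.

Finally, $b\ge\psi(L/\theta)$ and $N/n=1-O(L^2/n)$. Applying (1) and removing the conditioning completes the proof. $\square$

### A.8 Proof of Theorem 11

For the upper bound on the loss, take $L=\log(n^2H)$ in Theorem 10. By (1), capping loses at most $nHe^{-L}=1/n$, while $V_n(\theta)\ge1$.

For the lower bound, we use step functions as in Appendix A.5.

**Step 1: The instance.** For large $n$, put
$$
D=\min\{\log(4n(H-1)),\sqrt n\},\qquad B=\frac{e^D}{4n}\in[1,H-1],\qquad\varepsilon=(D^2/n)^{1/3}\le1 .
$$
Then $\varepsilon^2\ge\Delta$. For $a\in[0,1/2]$, let $g$ equal $0$ below $\log2n$, $a$ on $I=[\log2n,D)$, and $B$ from $D$ onwards. Take $\theta_0=1$ and $\theta_1=1+\varepsilon/D$. Write $v_k^i$ and $T_i$ for the DP values and the DP map under $\theta_i$.

The mean reward under $\theta_0$ is at most $1/(2n)$. Hence $v^1_k\le v_k^0\le1/2$ for $k\le n$, and the increments of $v^0$ are at most $1/(2n)$. The slope of $T_0$ is at least $1-1/(2n)$. For $0\le x\le1/2$,
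$$
T_0(x)-T_1(x)\ge(B-\tfrac12)\,e^{-D}(1-e^{-\varepsilon})\ge\frac\varepsilon{16n}.
$$
It follows that
$$
v_{k+1}^0-v_{k+1}^1\ge\Bigl(1-\frac1{2n}\Bigr)(v_k^0-v_k^1)+\frac\varepsilon{16n},
\qquad\text{so}\qquad v_n^0-v_n^1\ge\frac\varepsilon{32}.
$$

The values are continuous in $a$. By the intermediate value theorem, we can choose $a$ so that $a=(v_n^0+v_n^1)/2$. Let $t^*=\lfloor\varepsilon n/64\rfloor$. For all $t\le t^*$,
$$
v^0_{n-t}\ge a+\varepsilon/128,\qquad v^1_{n-t}\le a-\varepsilon/128. \tag{10}
$$
Thus the two informed gamblers disagree about the reward $a$ throughout the first $t^*$ periods.

**Step 2: The regret.** Let $R_i=v_n^i-\mathbb E_iX_\tau$, where $X_t=g(Y_t)$. Telescoping the DP recursion gives
$$
R_i=\sum_{t=1}^n\mathbb E_i\bigl[\mathbf 1\{\tau=t\}(v^i_{n-t}-X_t)^++\mathbf 1\{\tau>t\}(X_t-v^i_{n-t})^+\bigr]. \tag{11}
$$

Suppose first that $\mathbb P_0(\tau\le t^*)\ge1/2$. A nonzero reward appears by time $t^*$ with probability at most $1/4$. So the rule accepts a zero by then with probability at least $1/4$, and (10)–(11) give $R_0\ge\varepsilon/512$.

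Otherwise, $\mathbb P_0(\tau\ge t)\ge1/2$ for all $t\le t^*$. By Lemma 2, the two laws of the history before $t$, including the random seed, are within $1/16$ in total variation. Their minimum therefore gives mass at least $7/16$ to $\{\tau\ge t\}$. On $I$, the density of $Y$ under $\theta_1$ is at least $1/e$ times its density under $\theta_0$. So the minimum of the two laws of $Y_t$ gives $I$ mass at least $1/(12n)$.

The product of these two minima is dominated by both joint laws. On $\{\tau\ge t,\ Y_t\in I\}$, either decision costs at least $\varepsilon/128$ under one of the parameters. Hence
$$
R_0+R_1\ge t^*\cdot\frac7{16}\cdot\frac1{12n}\cdot\frac\varepsilon{128}\ge c\,\varepsilon^2
$$
for large $n$.

Adding $1$ to all rewards leaves the regrets unchanged, puts the rewards in $[1,H]$, and keeps both optimal values at most $3/2$. This proves the lower bound. The last assertion of the theorem follows from Theorems 7 and 9. $\square$

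### A.9 Proofs for Section 7

**Proof of Corollary 12.** Use Appendix A.5 with $m=0$ and lowest reward $0$, and rescale the rewards. This gives a sequence $\varepsilon_n\to0$ and, for each $n\ge1$, parameters $\theta_{n,0},\theta_{n,1}$ and a function $g_n$ with these properties:

- The function $g_n$ is continuous, nondecreasing and eventually constant, with $g_n(0)=0$ and $g_n\le1$.
- At horizon $n$, every rule has ratio at most $\alpha^*+\varepsilon_n$ at one of the two parameters.

Let $v_n>0$ be the smaller of the two optimal values. Choose weights $a_n>0$ with $\sum_{k>n}a_k\le a_nv_n/n$. Put $g_0(y)=1-e^{-y}$ and $a_0=s_0=1$.

Choose $s_n$ recursively, so large that $g_n(s_ny)$ is constant for $y\ge1$ and
$$
n\,\mathbb E\sum_{k<n}a_kg_k(s_kY)\le a_nv_n/n\qquad\text{for }Y\sim\mathrm{Exp}(s_n\theta_{n,i}),\ i=0,1.
$$
This is possible by dominated convergence. Define $\psi(y)=\sum_{k\ge0}a_kg_k(s_ky)$. This function is bounded, continuous and strictly increasing, and it has the required form for $y\ge1$.

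Under the parameter $s_n\theta_{n,i}$, the $n$th summand reproduces the $n$th hard instance, scaled by $a_n$. The other summands add between $0$ and $2a_nv_n/n$ to the expected reward of any rule. Hence $\mathcal A_n(\phi)\le\alpha^*+\varepsilon_n+2/n$. Theorem 9 gives the matching lower limit. $\square$

**Proof of Corollary 13.** Hölder's inequality gives $r(\psi(L/\theta))\le\|X\|_p\,e^{-L(1-1/p)}$. For either choice of $L$ and large $n$, this is at most $\|X\|_p/n^2$. Now apply (1), Theorem 10 and $V_n\ge\mathbb EX$. $\square$

**Proof of Theorem 14.** Let $k=\lceil C\varepsilon^{-2}\log(1/\varepsilon)\rceil$ for a large absolute constant $C$, and draw $m=\lceil kn/\varepsilon\rceil$ samples. Sort them as $z_1>\dots>z_m$ and put $z_{m+1}=0$. Set $b=z_k$ and $G(z_j)=j/(m+1)$ for $k\le j\le m+1$, with linear interpolation. Then $G(0)=1$ and $G(b)\le\varepsilon/n$.

The vector $(\bar F(z_j))_j$ has the law of $(\Gamma_j/\Gamma_{m+1})_j$, where the $\Gamma_j$ are partial sums of standard exponentials. By Lemma 2, with probability at least
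$$
1-\sum_{j\ge k}2e^{-j\varepsilon^2/256}\ge1-\varepsilon,
$$
we have $|\Gamma_j/j-1|\le\varepsilon/8$ for all $j\ge k$. On this event, $|\log(\bar F/G)|\le\varepsilon/2$ at every node. Between nodes, monotonicity adds at most $\log(1+1/k)\le\varepsilon/2$.

Lemma 8 with $N=n$ now gives the guarantee. The converse follows from Theorem 7, whose two distributions are continuous. $\square$
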